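# The Exact Dimension-Free Error Floor for Distributed Fixed Point Seeking of Conservative Contractions with Biased Oracles: A Controlled-Disagreement Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $N\ge2$ agents can locate the fixed point of an average of conservative $L$-contractions $\mathcal T_i$. The heterogeneity is at most $\zeta$, and each local oracle has squared bias at most $\beta^2+P\|x-\mathcal T_i(x)\|^2$, where $0<P<1$. We give an explicit formula, including the constant, for the smallest limiting mean-square error that can be guaranteed uniformly in the dimension. The lower bound holds for every randomized algorithm once the dimension is logarithmic in the number of oracle calls. It is matched in the limit by a gossip algorithm whose agents deliberately query their oracles at different points. Krasnosel'skiĭ–Mann iterations that query at consensus have a strictly larger floor whenever $\zeta>0$. For $\beta=0$, their floor diverges as $P\to1$, whereas the optimal floor stops growing at $P=L^2/(1+L^2)$.

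## 1 Introduction

Many problems in networked optimization and control ask for a fixed point of an average of operators, each known to one agent. Li and Xie (2020) solve this problem by distributed Krasnosel'skiĭ–Mann (KM) iterations with exact evaluations. When the evaluations are biased, some error remains however many samples are drawn. We call this limiting error the *floor*.

Recently, Li et al. (2026) study oracles whose bias grows with the local residual. For conservative contractions, their Theorem 2 gives a floor of the order of
$$
\mathcal F_{\rm c}=\frac{\beta^2+P\zeta^2}{(1-P)(1-L)^2}.\tag{1}
$$
The single-agent counterpart is due to Ajalloeian and Stich (2020). For decentralized non-convex optimization, Xu et al. (2026) also obtain a floor containing the product of relative bias and heterogeneity. These are guarantees for particular algorithms, and they do not settle whether (1) is forced by the problem.

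Algorithm-independent bounds are known in other bias models. Hu et al. (2016) treat an adjustable bias–variance trade-off, and Shyam and Bullins (2026) treat bounded bias in non-convex problems. Kuruzov et al. (2026) derive Bayesian floors for biased federated clients. To our knowledge, the minimax floor for heterogeneous contractions with state-dependent bias has not been determined.

Disagreement between agents is usually regarded as the cost of saving communication. For instance, Wang (2026) computes the exact worst-case error caused by a class of local updates. Under state-dependent bias, disagreement also has a benefit. The bias bound of an agent is smallest at its own fixed point, and consensus keeps its queries away from that point.

This paper finds the best balance between these two effects. The contributions, all for $0<L<1$ and $0<P<1$, are as follows.

1. We design a gossip algorithm with period skipping whose floor can be made arbitrarily close to the quantity $\mathcal F^\star$ in (4), or smaller (Theorem 1). It applies to conservative contractions, and also to non-conservative ones if $L^2+P<1$. Since
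$$
\mathcal F^\star\le\frac1{(1-L)^2}\Big(\frac{\beta^2}{1-P}+\frac{PL}{P+L}\,\zeta^2\Big),\tag{2}
$$
the factor $1/(1-P)$ disappears from the heterogeneity term of (1).

2. We prove that no algorithm can guarantee a smaller floor uniformly in the dimension, even with unlimited communication (Theorem 2). In any fixed dimension and for even $N$, the error $\frac{16}{27}\mathcal F^\star$ is unavoidable regardless of the number of oracle calls.

3. We construct an instance in dimension $n\ge3$ on which KM iterations that reach consensus have limiting error exactly $\mathcal F_{\rm c}$ (Theorem 3). Thus (1) can be improved only by changing the algorithm.

Section 2 sets up the problem, and Section 3 states the results. Section 4 evaluates the floors numerically, and Section 5 concludes. The proofs are collected in the Appendix.

*Notations:* $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. Stacked vectors $\mathbf z=(z_1,\dots,z_N)$ carry the averaged inner product $\langle\mathbf z,\mathbf z'\rangle=\frac1N\sum_i\langle z_i,z_i'\rangle$ and its norm. We write $\bar z=\frac1N\sum_iz_i$ and $\mathbf z_\perp=(z_i-\bar z)_i$, so that $\|\mathbf z\|^2=\|\bar z\|^2+\|\mathbf z_\perp\|^2$. Throughout,
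$$
\mu=1-L,\qquad \nu=\frac{\beta}{\sqrt{1-P}},\qquad \tau=\sqrt{\frac P{1-P}}.
$$

## 2 Preliminaries and Problem Formulation

This section describes the network, the problem, the assumptions and the algorithms covered by the lower bound.

### 2.1 Graph Theory

The $N\ge2$ agents communicate over a graph with a doubly stochastic mixing matrix $\mathbf W=[w_{ij}]$. We assume
$$
\kappa:=1-\|\mathbf W-\tfrac1N\mathbf 1\mathbf 1^\top\|_2>0.
$$
This holds, for example, if the graph is strongly connected and every $w_{ii}$ is positive.

### 2.2 Problem Formulation

Agent $i$ holds an operator $\mathcal T_i:\mathbb R^n\to\mathbb R^n$ with residual $g_i(x)=x-\mathcal T_i(x)$. The goal is the fixed point $x^*$ of $\mathcal T=\frac1N\sum_i\mathcal T_i$. The error of outputs $\hat x_1,\dots,\hat x_N$ is
$$
\mathrm{Err}=\frac1N\sum_{i=1}^N\mathbb E\|\hat x_i-x^*\|^2 .
$$
An instance is *conservative* if each $g_i$ is the gradient of a function $\mathcal G_i$. This is the class considered by Li et al. (2026).

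### 2.3 Standard Assumptions

**Assumption 1.** Each $\mathcal T_i$ is $L$-Lipschitz, with $0<L<1$.

**Assumption 2.** For every $x$, $\frac1N\sum_i\|\mathcal T_i(x)-\mathcal T(x)\|^2\le\zeta^2$.

**Assumption 3.** A call of agent $i$ at $x$ draws a fresh sample $\xi_i$ and returns $\widetilde{\mathcal T}_i(x,\xi_i)$, where
$$
\begin{aligned}
\|\mathbb E\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2&\le\beta^2+P\|g_i(x)\|^2,\\
\mathbb E\|\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2&\le\sigma^2+M\|g_i(x)\|^2 .
\end{aligned}
$$
Here $0<P<1$. Since the second bound includes the bias, we take $\sigma\ge\beta\ge0$ and $M\ge P$.

We write $u_i(x)=x-\mathbb E\widetilde{\mathcal T}_i(x,\xi_i)$ for the mean observed residual. A deterministic oracle is specified by $u_i$, and for such an oracle the first bound implies the second.

**Remark 1.** These are Assumptions 2–4 of Li et al. (2026) in the contractive case. That paper also assumes a uniform bound on $\mathbb E\|\widetilde{\mathcal T}_i(x,\xi_i)-x\|^2$. We omit it because no contraction satisfies it: $\|u_i(x)\|\ge(1-\sqrt P)\|g_i(x)\|-\beta$ is unbounded in $x$.

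### 2.4 Algorithms and Communication Scheme

A *$T$-call algorithm* is any measurable, adaptive, randomized procedure in which each agent makes at most $T$ oracle calls and then outputs a point. It may know all parameters and communicate without restriction. In particular, every compression or skipping scheme is covered.

Our own algorithm uses the dynamic period skipping of Li et al. (2026). It sends one uncompressed vector to its neighbors at the times in a fixed set $\mathcal I$. Any $\mathcal H$ consecutive positive integers must contain an element of $\mathcal I$.

## 3 Main Result

We first present the algorithm and its surrogate function, and then the matching bounds. For $\rho\in(L^2,1)$, define
$$
\gamma_\rho=\frac{(1-P)(\rho-L^2)}{P},\qquad
\mathcal F(\rho)=\frac{\rho}{1-\rho}\Big(\frac{\beta^2}{P\gamma_\rho}+\frac{\zeta^2}{1-L^2+\gamma_\rho}\Big),\tag{3}
$$
and let
$$
\mathcal F^\star=\inf_{L^2<\rho<1}\mathcal F(\rho).\tag{4}
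$$
The choice $\rho=L$ gives (2).

### 3.1 Algorithm Design

Each agent keeps an *estimate* $x_i^t$ and a private *probe* $y_i^t$. The estimates are driven toward consensus. The oracle is called only at the probe, which follows a local KM step and is pulled toward the estimate with a finite gain.

**Algorithm 1** (Distributed fixed point iteration with private probes)

1. Choose $\rho\in(L^2,1)$ and $\eta>0$. Set $\gamma=\gamma_\rho$ and $x_i^0=y_i^0=0$.
2. For $t=0,\dots,T-1$, each agent $i$ does the following.
   - Compute $d_i^t=y_i^t-\widetilde{\mathcal T}_i(y_i^t,\xi_i^t)$.
   - Set $y_i^{t+1}=y_i^t-\eta\big(d_i^t+\gamma(y_i^t-x_i^t)\big)$.
   - If $t+1\in\mathcal I$, set $x_i^{t+1}=\sum_jw_{ij}(x_j^t-\eta d_j^t)$. Otherwise, set $x_i^{t+1}=x_i^t-\eta d_i^t$.
3. Output $\hat x_i=\frac1T\sum_{t<T}x_i^t$.

The pull on a probe is proportional to $\eta$, so the probes are not forced together as $\eta\to0$. They are never transmitted.

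The coupling resembles elastic averaging (Zhang et al., 2015), and the estimates track the mean probe by dynamic average consensus (Zhu and Martínez, 2010). What is new is the use of this structure against bias, with the gain (3).

### 3.2 Surrogate Function

For conservative instances, we use
$$
V(\mathbf y)=\frac1N\sum_{i=1}^N\big(\mathcal G_i(y_i)-\mathcal G_i(x^*)\big)+\frac\gamma2\|\mathbf y_\perp\|^2 .\tag{5}
$$
This is the surrogate of Li et al. (2026), evaluated at separate points, with the penalty of Hanzely and Richtárik (2020). Put
$$
\mathbf z=(y_i-x^*)_i,\qquad \mathbf g=(g_i(y_i))_i,\qquad \mathbf h=(g_i(x^*))_i .
$$
Then $\nabla V=\mathbf g+\gamma\mathbf z_\perp$ in the averaged inner product. Assumptions 1 and 2 give
$$
\bar h=0,\qquad\|\mathbf h\|\le\zeta,\qquad\|\mathbf z-\mathbf g+\mathbf h\|^2\le L^2\|\mathbf z\|^2+\Delta\tag{6}
$$
with $\Delta=0$. The biased direction $-(u_i(y_i))_i-\gamma\mathbf z_\perp$ decreases $V$ whenever
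$$
\Phi(\mathbf z,\mathbf g):=\|\mathbf g+\gamma\mathbf z_\perp\|^2-P\|\mathbf g\|^2
$$
exceeds $\beta^2$. The next lemma shows that $\Phi\le\beta^2$ forces $\|\bar y-x^*\|^2\le\mathcal F(\rho)$.

**Lemma 1.** Let $\rho\in(L^2,1)$, $\gamma=\gamma_\rho$ and $\varpi=1-L^2+\gamma$. Any stacked vectors satisfying (6) with some $\Delta\ge0$ obey
$$
(1-\rho)\|\bar z\|^2+\varpi(\varpi+\rho)\Big\|\mathbf z_\perp+\frac{\mathbf h}\varpi\Big\|^2
\le\rho\Big(\frac{\Phi(\mathbf z,\mathbf g)}{P\gamma}+\frac{\zeta^2}{\varpi}+\frac{\Delta}{L^2}\Big).\tag{7}
$$

*Proof.* See Appendix 6.1.

### 3.3 Convergence Analysis and Lower Bounds

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that the instance is conservative or that $L^2+P<1$. For each $\rho\in(L^2,1)$ there is a constant $C$, depending only on $L,P,M,\rho$, with the following property. If $T\ge C\mathcal H/\kappa$ and $\eta=\sqrt{\kappa/(\mathcal HT)}$, then Algorithm 1 satisfies
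$$
\mathrm{Err}\le\mathcal F(\rho)+C\big(\|x^*\|^2+\sigma^2+\zeta^2\big)\sqrt{\frac{\mathcal H}{\kappa T}} .\tag{8}
$$

*Proof.* See Appendix 6.2.

**Remark 2.** The proof uses Assumption 2 only at $x=x^*$. The graph, the skipping period and the variance affect only the transient term. If $\mathcal F(\rho)>0$, Young's inequality turns (8) into $\mathrm{Err}\le2\mathcal F(\rho)+\mathcal O(1/T)$. The guarantee concerns the averaged output, whereas Theorem 2 of Li et al. (2026) concerns the last iterate.

**Theorem 2.** Fix the parameters of Assumptions 1–3, an integer $T\ge1$ and a $T$-call algorithm.

(a) For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,L,P)$ such that, if $n\ge C\ln(NT)$, some instance with $\|x^*\|^2\le\mathcal F^\star$ gives
$$
\mathrm{Err}\ge(1-\varepsilon)\mathcal F^\star .
$$

(b) If $N$ is even, then in every dimension $n\ge1$ some instance gives $\mathrm{Err}\ge\frac{16}{27}\mathcal F^\star$.

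In both parts, the instance is conservative, satisfies Assumptions 1–3 and has deterministic oracles.

*Proof.* See Appendix 6.3.

Combining Theorems 1 and 2(a) identifies the floor.

**Corollary 1.** Fix $R^2\ge\mathcal F^\star$. Let $\mathcal R_T$ be the infimum, over $T$-call algorithms, of the worst error over all dimensions and all conservative instances satisfying Assumptions 1–3 and $\|x^*\|\le R$. Then $\lim_{T\to\infty}\mathcal R_T=\mathcal F^\star$. If $L^2+P<1$, the same holds without conservativeness.

The lower bound rests on a second expression for $\mathcal F^\star$.

**Lemma 2.** With $m(s)=\sqrt{L^2-(1-L^2)s^2}$,
$$
\sqrt{\mathcal F^\star}=\max_{0\le s\le\min\{\tau,L\}}\frac{\zeta s+\nu\sqrt{1-s^2/\tau^2}}{1-m(s)} .\tag{9}
$$
In particular, for $\beta=0$,
$$
\mathcal F^\star=\begin{cases}
\dfrac{P\zeta^2}{\big(\sqrt{1-P}-\sqrt{L^2-P}\big)^2},& P\le\dfrac{L^2}{1+L^2},\\[3mm]
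\dfrac{L^2\zeta^2}{(1-L^2)^2},& P\ge\dfrac{L^2}{1+L^2}.
\end{cases}\tag{10}
$$

*Proof.* See Appendix 6.1.

**Remark 3.** Let $\beta=0$. Below the threshold in (10), the choice $\rho=m(\tau)$ is optimal, so the gain is positive and finite. At and above the threshold, the infimum is approached as $\gamma\to0$, which decouples the probes. In that range, the plain average of the local fixed points already has squared error at most $\mathcal F^\star$. To see this, put $\mathbf g=0$ and $\Delta=0$ in (7), and let $\rho\downarrow L^2$.

The last theorem shows the cost of querying at consensus.

**Theorem 3.** Let $n\ge3$. Each statement holds on a conservative instance that satisfies Assumptions 1–3 and has deterministic oracles.

(a) On one fixed instance, $\frac1N\sum_i\mathbb E\|x_i^t-x^*\|^2\to\mathcal F_{\rm c}$ for every square-integrable sequence with $\mathbb E\|\mathbf x^t_\perp\|^2\to0$ and
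$$
\bar x^{t+1}=\bar x^t-\frac{\eta_t}N\sum_{i=1}^Nu_i(x_i^t),\tag{11}
$$
where the deterministic steps satisfy $\eta_t\in(0,1]$ and $\sum_t\eta_t=\infty$.

(b) Suppose an algorithm observes only the averages $\frac1N\sum_iu_i(x)$, at common points $x$ of its choice. Then it has $\mathrm{Err}\ge\mathcal F_{\rm c}$ on some instance.

*Proof.* See Appendix 6.4.

**Remark 4.** The algorithm of Li et al. (2026) obeys (11) for every compressor and skipping schedule, because its mixing step preserves the mean. Hence, whenever it reaches consensus on this instance, its floor has the order stated in that paper. By (2), $\mathcal F^\star<\mathcal F_{\rm c}$ for all $\zeta>0$. For $\beta=0$, the ratio $\mathcal F_{\rm c}/\mathcal F^\star$ is at least $(P+L)/(L(1-P))$, which is unbounded as $P\to1$ or $L\to0$.

## 4 Numerical Examples

We evaluate the formulas for $L=0.9$ and $\zeta=0.1$. The numbers are computed from (1), (3), (9) and (10), not from simulations.

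### 4.1 Purely State-Dependent Bias

For $\beta=0$, the threshold in (10) is $P\approx0.448$.

| $P$ | 0.01 | 0.1 | 0.3 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Consensus floor $\mathcal F_{\rm c}$ | 0.0101 | 0.111 | 0.429 | 1 | 9 | 99 |
| Optimal floor $\mathcal F^\star$ | 0.0099 | 0.089 | 0.200 | 0.224 | 0.224 | 0.224 |

Querying at consensus is nearly optimal at $P=0.01$. It loses a factor of about 2 at $P=0.3$ and about 40 at $P=0.9$.

### 4.2 Mixed Bias

Let $P=0.9$ and $\beta=0.01$. Taking $s=2/3$ in (9) and $\rho=0.85$ in (3) gives $0.432\le\mathcal F^\star\le0.434$. The consensus floor is $\mathcal F_{\rm c}=9.1$.

## 5 Conclusion

We determined the dimension-free minimax floor for conservative contractions with heterogeneous agents and state-dependent bias. It is approached by letting the estimates agree while the query points stay apart. Two questions remain open here. One is the exact constant in a fixed dimension with unlimited oracle calls. The other is the dimension-free floor for non-conservative contractions with $L^2+P\ge1$.

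## 6 Appendix

Throughout, $\Xi=1-L^2$.

### 6.1 Useful Lemmas

**Proof of Lemma 1.** Put $\delta=\rho-L^2$ and $\lambda=1+\delta/P$. Then $P\gamma=(1-P)\delta$ and $\lambda=\varpi+\rho$. Define
$$
\mathbf a=\mathbf z-\mathbf g+\mathbf h,\qquad \mathbf b=\mathbf g+\frac\delta P\mathbf z_\perp .
$$
Expanding the squares gives
$$
\frac{\|\mathbf b\|^2}\delta=\frac{\Phi(\mathbf z,\mathbf g)}{P\gamma}+\frac\delta P\|\mathbf z_\perp\|^2 .
$$
Since $\rho=L^2+\delta$, the Cauchy–Schwarz inequality yields
$$
\frac{\|\mathbf a+\mathbf b\|^2}\rho\le\frac{\|\mathbf a\|^2}{L^2}+\frac{\|\mathbf b\|^2}\delta.
$$
The vector $\mathbf a+\mathbf b$ has mean $\bar z$ and orthogonal part $\lambda\mathbf z_\perp+\mathbf h$. Using (6), we obtain
$$
(1-\rho)\|\bar z\|^2+\|\lambda\mathbf z_\perp+\mathbf h\|^2-\rho\lambda\|\mathbf z_\perp\|^2
\le\rho\Big(\frac{\Phi(\mathbf z,\mathbf g)}{P\gamma}+\frac\Delta{L^2}\Big).
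$$
Finally,
$$
\|\lambda\mathbf z_\perp+\mathbf h\|^2-\rho\lambda\|\mathbf z_\perp\|^2
=\lambda\varpi\Big\|\mathbf z_\perp+\frac{\mathbf h}\varpi\Big\|^2-\frac\rho\varpi\|\mathbf h\|^2,
$$
and $\|\mathbf h\|\le\zeta$ gives (7). ∎

**Proof of Lemma 2.** Let $D(s)$ be the ratio in (9), and write $m=m(s)\in[L^2,L]$. Take $\rho\in(L^2,1)$, $\delta=\rho-L^2$ and $\gamma=\gamma_\rho=\delta/\tau^2$. Apply the Cauchy–Schwarz inequality to
$$
\Big(\frac\nu{\sqrt\delta},\frac\zeta{\sqrt{\Xi+\gamma}}\Big)
\quad\text{and}\quad
\Big(\sqrt{\delta(1-s^2/\tau^2)},\ s\sqrt{\Xi+\gamma}\Big).
$$
Their squared norms are $(1-\rho)\mathcal F(\rho)/\rho$ and $\rho-m^2$. Moreover,
$$
(1-\rho)(\rho-m^2)=\rho(1-m)^2-(\rho-m)^2 .
$$
Hence $D(s)^2\le\mathcal F(\rho)$. Equality holds if $\rho=m$ and
$$
\nu s(\Xi+\gamma)=\zeta\delta\sqrt{1-s^2/\tau^2}.\tag{12}
$$

Suppose $\beta,\zeta>0$, and substitute $\rho=m(s)$ into (12). At $s=0$, only the left side vanishes. At $s=\min\{\tau,L\}$, only the right side vanishes. So (12) has an interior solution, at which $m(s)\in(L^2,L)$. This proves (9).

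If $\beta\zeta=0$, increase both parameters by $\epsilon>0$. This does not decrease $\mathcal F^\star$, and the maximum in (9) is continuous in $(\beta,\zeta)$. Letting $\epsilon\downarrow0$ gives $\mathcal F^\star\le\max_sD(s)^2$, so (9) holds again.

For $\beta=0$, we have $D(s)^2=\zeta^2(L^2-m^2)/(\Xi(1-m)^2)$. Its derivative in $m$ is a nonnegative multiple of $L^2-m\le0$. The maximum is therefore at $s=\min\{\tau,L\}$, which gives (10). ∎

### 6.2 Proof of Theorem 1

Below, $c$ and $C$ are positive constants that depend only on $L,P,M,\rho$. Put
$$
S=\|x^*\|^2+\sigma^2+\zeta^2,\qquad
\theta=\sqrt{\frac{\mathcal H}{\kappa T}}=\frac{\eta\mathcal H}\kappa=\frac1{\eta T}.
$$
Then $\beta^2\le S$, $\eta\le\theta$ and $1/T\le\theta^2$. The condition on $T$ makes $\theta$ as small as needed.

Let $\mathbf z^t,\mathbf g^t$ be the vectors of Section 3.2 at $\mathbf y^t$. Let $\mathbb E_t$ denote expectation given the past, and set
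$$
\mathbf u^t=\mathbb E_t\mathbf d^t,\qquad \mathbf G^t=\mathbf g^t+\gamma\mathbf z_\perp^t,\qquad \mathbf r^t=\mathbf u^t+\gamma\mathbf z^t_\perp .
$$
Write $\mathsf A$ for the average over $t=0,\dots,T-1$. Let $Z=\mathbb E\mathsf A\|\mathbf z^t\|^2$, which is finite by Assumptions 1 and 3.

**(i) Consensus error.** Since $\mathbf W$ is doubly stochastic, induction gives $\bar x^t=\bar y^t$. Therefore
$$
\mathbf z^{t+1}=\mathbf z^t-\eta\mathbf p^t,\qquad \mathbf p^t=\mathbf d^t+\gamma\mathbf z_\perp^t-\gamma\mathbf x_\perp^t .\tag{13}
$$
By time $t$, the input $\mathbf d^{t-j}$ has been mixed at least $\lfloor j/\mathcal H\rfloor$ times. Thus
$$
\|\mathbf x_\perp^t\|\le\eta\sum_{j=1}^t(1-\kappa)^{\lfloor j/\mathcal H\rfloor}\|\mathbf d^{t-j}\| .
$$
The weights in the sum total at most $\mathcal H/\kappa$. Young's convolution inequality gives $\mathsf A\|\mathbf x_\perp^t\|^2\le\theta^2\mathsf A\|\mathbf d^t\|^2$.

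Also $\|\mathbf g^t\|\le\zeta+2\|\mathbf z^t\|$, so $\mathbb E_t\|\mathbf d^t\|^2\le C(S+\|\mathbf z^t\|^2)$. It follows that
$$
\begin{aligned}
\mathbb E\mathsf A\big(\|\mathbf d^t\|^2+\|\mathbf G^t\|^2+\|\mathbf p^t\|^2\big)&\le C(S+Z),\\
\mathbb E\mathsf A\|\mathbf x_\perp^t\|^2&\le C\theta^2(S+Z).
\end{aligned}\tag{14}
$$
Since $\mathrm{Err}=\mathbb E\|\mathsf A\bar z^t\|^2+\mathbb E\|\mathsf A\mathbf x_\perp^t\|^2$, it suffices to prove
$$
Z\le CS,\qquad \mathbb E\|\mathsf A\bar z^t\|^2\le\mathcal F(\rho)+C\theta S.\tag{15}
$$

**(ii) Conservative instances.** As in Ajalloeian and Stich (2020), the bias bound gives
$$
2\langle\mathbf G^t,\mathbf r^t\rangle\ge\|\mathbf G^t\|^2-\|\mathbf u^t-\mathbf g^t\|^2\ge\Phi^t-\beta^2,
$$
where $\Phi^t=\Phi(\mathbf z^t,\mathbf g^t)$. The function $V$ is $(2+\gamma)$-smooth, so (13) yields
$$
\mathbb E_tV(\mathbf y^{t+1})\le V(\mathbf y^t)-\frac\eta2(\Phi^t-\beta^2)+\eta\gamma\|\mathbf G^t\|\|\mathbf x_\perp^t\|+C\eta^2\mathbb E_t\|\mathbf p^t\|^2 .
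$$
Each $\mathcal G_i$ is $2$-smooth and $\mu$-strongly convex. Hence $V(\mathbf y^0)\le\|x^*\|^2$ and
$$
V\ge\langle\mathbf h,\mathbf z\rangle+\frac\mu2\|\mathbf z\|^2\ge-\frac{\zeta^2}{2\mu}.
$$
Summing over $t$ and using (14), we obtain
$$
\mathbb E\mathsf A\Phi^t\le\beta^2+C\theta(S+Z).\tag{16}
$$

Now average (7), with $\Delta=0$, along the trajectory. Its left side is at least $c\|\mathbf z^t\|^2-C\zeta^2$. By (16), $Z\le CS+C\theta Z$, so $Z\le CS$ for small $\theta$. Keeping only the first term on the left of (7) then gives
$$
\mathbb E\mathsf A\|\bar z^t\|^2\le\mathcal F(\rho)+C\theta S.
$$
Jensen's inequality proves (15).

**(iii) Instances with $L^2+P<1$.** We first bound the trajectory. Put $\mathbf v=\mathbf g^t-\mathbf h$. By (6), $\|\mathbf v\|\ge\mu\|\mathbf z^t\|$ and
$$
2\langle\mathbf v,\mathbf z^t\rangle\ge\|\mathbf v\|^2+\Xi\|\mathbf z^t\|^2\ge2\sqrt\Xi\,\|\mathbf v\|\|\mathbf z^t\| .
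$$
Since $\|\mathbf u^t-\mathbf g^t\|\le\beta+\sqrt P(\|\mathbf v\|+\zeta)$ and $\Xi>P$,
$$
\langle\mathbf r^t,\mathbf z^t\rangle\ge(\sqrt\Xi-\sqrt P)\mu\|\mathbf z^t\|^2-(\beta+2\zeta)\|\mathbf z^t\|\ge c\|\mathbf z^t\|^2-CS .
$$
From (13),
$$
\mathbb E_t\|\mathbf z^{t+1}\|^2=\|\mathbf z^t\|^2-2\eta\langle\mathbf r^t-\gamma\mathbf x_\perp^t,\mathbf z^t\rangle+\eta^2\mathbb E_t\|\mathbf p^t\|^2 .\tag{17}
$$
For small $\eta$, the right side is at most $(1-c\eta)\|\mathbf z^t\|^2+C\eta(S+\|\mathbf x_\perp^t\|^2)$. Unrolling and using (14) gives
$$
\max_{t\le T}\mathbb E\|\mathbf z^t\|^2\le CS+C\theta(S+Z).
$$
Hence this maximum, and therefore $Z$, is at most $CS$.

Denote time averages by hats and deviations by dots, so that $\hat{\mathbf z}=\mathsf A\mathbf z^t$ and $\dot{\mathbf z}^t=\mathbf z^t-\hat{\mathbf z}$. Summing (13) gives
$$
\hat{\mathbf r}=\theta(\mathbf z^0-\mathbf z^T)-(\hat{\mathbf d}-\hat{\mathbf u})+\gamma\hat{\mathbf x}_\perp .
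$$
The middle term is an average of martingale differences, with mean square at most $CS/T$. Combining this with (14), and also summing (17), we find
$$
\mathbb E\|\hat{\mathbf r}\|^2\le C\theta^2S,\qquad \mathbb E\mathsf A\langle\mathbf r^t,\mathbf z^t\rangle\le C\theta S.\tag{18}
$$

Next we apply Lemma 1 to the time averages. Define
$$
\Delta=\mathsf A\big(L^2\|\dot{\mathbf z}^t\|^2-\|\dot{\mathbf z}^t-\dot{\mathbf g}^t\|^2\big).
$$
A variance is half the mean squared pairwise difference, so Assumption 1 gives $\Delta\ge0$. Averaging the contraction inequality over $t$ shows that $(\hat{\mathbf z},\hat{\mathbf g},\mathbf h)$ satisfies (6) with this $\Delta$.

Let $\Lambda=\Xi(1-P)/L^2$. For arbitrary stacked vectors, expansion gives
$$
\begin{aligned}
&\|\mathbf u-\mathbf g\|^2-P\|\mathbf g\|^2+2\Xi\langle\mathbf u,\mathbf z\rangle-\Lambda\big(L^2\|\mathbf z\|^2-\|\mathbf z-\mathbf g\|^2\big)\\
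&\qquad=\|\mathbf u-\mathbf g+\Xi\mathbf z\|^2+\frac{\Xi-P}{L^2}\|\mathbf g-\Xi\mathbf z\|^2\ge0 .
\end{aligned}
$$
Average the bias bound over $t$, and apply this inequality to the deviations. The result is
$$
\|\hat{\mathbf u}-\hat{\mathbf g}\|^2-P\|\hat{\mathbf g}\|^2+\Lambda\Delta\le\beta^2+2\Xi\,\mathsf A\langle\dot{\mathbf u}^t,\dot{\mathbf z}^t\rangle .
$$
Here $\hat{\mathbf u}-\hat{\mathbf g}=\hat{\mathbf r}-\hat{\mathbf G}$ and $\langle\dot{\mathbf u}^t,\dot{\mathbf z}^t\rangle\le\langle\dot{\mathbf r}^t,\dot{\mathbf z}^t\rangle$. Therefore
$$
\Phi(\hat{\mathbf z},\hat{\mathbf g})+\Lambda\Delta\le\beta^2+2\Xi\big(\mathsf A\langle\mathbf r^t,\mathbf z^t\rangle-\langle\hat{\mathbf r},\hat{\mathbf z}\rangle\big)+2\langle\hat{\mathbf r},\hat{\mathbf G}\rangle .
$$
By (14) and (18), the right side has expectation at most $\beta^2+C\theta S$. Since $P\gamma/L^2\le\Lambda$ and $\Delta\ge0$, Lemma 1 gives (15). ∎

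### 6.3 Proof of Theorem 2

**Part (a).** We hide the fixed point in a random direction, a standard device in oracle lower bounds (Nemirovski, 1994). It suffices to prove the bound with $(1-\varepsilon)^4$ in place of $1-\varepsilon$.

*Step 1: parameters.* In terms of $\nu$ and $\tau$,
$$
\mathcal F(\rho)=\frac\rho{1-\rho}\Big(\frac{\nu^2}{\rho-L^2}+\frac{\tau^2\zeta^2}{\Xi\tau^2+\rho-L^2}\Big).
$$
Replacing $(\nu,\tau)$ by $(\nu_0,\tau_0)=(1-\varepsilon)(\nu,\tau)$ multiplies this by a factor in $[(1-\varepsilon)^2,1]$.

Apply Lemma 2 with the reduced parameters. It gives $s\in[0,\min\{\tau_0,L\}]$ and $D\ge0$ such that, with $m=m(s)$ and $p=\nu_0\sqrt{1-s^2/\tau_0^2}$,
$$
(1-m)D=\zeta s+p,\qquad(1-\varepsilon)^2\mathcal F^\star\le D^2\le\mathcal F^\star .\tag{19}
$$
Set
$$
\omega=\frac{(1+L)s}{L+m},\qquad k=\frac{2L}{1+\omega^2}.
$$
From $L^2-m^2=\Xi s^2$ we get $\mu s\omega=L-m$ and $k=\mu(L+m)/(1-m)$. Together with $s\le L$ and $L^2\le m\le L$, this gives
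$$
s\le\omega\le1,\qquad k(\omega-s)=\mu s,\qquad \mu(1+s\omega)=1-m.\tag{20}
$$
Let $r_0=\min\{\zeta,\mu D/\omega\}$, with $r_0=\zeta$ if $\omega=0$. Let $\chi$ be the projection of $\mathbb R$ onto $[0,r_0]$.

*Step 2: operators.* Fix a plane in $\mathbb R^n$ and unit vectors $v_1,\dots,v_N$ in it with zero sum. Let $\Pi$ project onto the orthogonal complement of this plane. For a unit vector $e$ in that complement, put $a_i=v_i-\omega e$ and
$$
g_i(x)=\mu(x-De)+\zeta v_i-\chi\big(k\langle a_i,De-x\rangle\big)\,a_i .\tag{21}
$$
This is a continuous, piecewise affine gradient field. The Jacobian of $\mathcal T_i=Id-g_i$ is either $L\mathbf I$ or $L(\mathbf I-2a_ia_i^\top/\|a_i\|^2)$. So Assumption 1 holds. Since $g_i(De)=\zeta v_i$, the fixed point is $x^*=De$.

Because $0\le\chi\le\zeta$ and $\omega\le1$,
$$
\|\zeta v_i-\chi a_i\|^2=\zeta^2-2\zeta\chi+(1+\omega^2)\chi^2\le\zeta^2 .
$$
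Thus every $g_i(x)$ lies within $\zeta$ of the common vector $\mu(x-De)$. This implies Assumption 2.

*Step 3: an answer that does not depend on $e$.* Fix $i$ and $x$. Write $y=\langle v_i,x\rangle$ and $r=-k(\omega D+y)$, and define
$$
u_i^0(x)=\mu x+(\zeta-\chi(r))v_i .
$$
Put
$$
q=\langle u_i^0(x),v_i\rangle=\mu y+\zeta-\chi(r),\qquad b=\mu D-\omega\chi(r)\ge0 .
$$
The argument of $\chi$ in (21) is $r+k\omega\langle e,x\rangle$, and $k\omega\|a_i\|\le2$. Therefore
$$
f:=g_i(x)-u_i^0(x)=-be+f',\qquad\|f'\|\le2|\langle e,x\rangle| .\tag{22}
$$

We claim that
$$
b\le\sqrt{\nu_0^2+\tau_0^2q^2}.\tag{23}
$$
By (20), $-\mu sy=(\omega-s)r+\mu s\omega D$. Substituting this and using (19) gives
$$
b-sq=p+(\omega-s)(r-\chi(r)).
$$
There are three cases.

- If $r\le r_0$, then $r\le\chi(r)$, so $b\le p+sq$. The Cauchy–Schwarz inequality gives (23).
- If $r>r_0$ and $r_0=\mu D/\omega$, then $b=0$.
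- If $r>r_0$ and $r_0=\zeta$, then $b$ equals its value at the $y$ for which $r=r_0$. There $q=\mu y\le0$, so $b\le p\le\nu_0$.

This proves the claim.

*Step 4: the answer is admissible on a cone.* Write $u=u_i^0(x)$ and $B=\sqrt{\nu^2+\tau^2\|u\|^2}$. The bias bound $\|f\|^2\le\beta^2+P\|u+f\|^2$ is equivalent to
$$
\|f\|^2-2\tau^2\langle u,f\rangle\le B^2.\tag{24}
$$
By (23), $b\le(1-\varepsilon)B$. For $\varsigma>0$, consider the cone
$$
K_e=\{x:\ |\langle e,x\rangle|\le\varsigma\|\Pi x\|\}.
$$
Since $\Pi u=\mu\Pi x$ and $\|u\|\le B/\tau$, every $x\in K_e$ satisfies $|\langle e,x\rangle|\le\varsigma'B$, where $\varsigma'=\varsigma/(\mu\tau)$.

By (22) and $\langle u,e\rangle=\mu\langle e,x\rangle$, the left side of (24) is then at most
$$
\big[(1-\varepsilon+2\varsigma')^2+2\tau(\tau+2)\varsigma'\big]B^2 .
$$
Choose $\varsigma=\varsigma(\varepsilon,L,P)\in(0,\varepsilon]$ so that the bracket is at most one. Define $u_i=u_i^0$ on $K_e$ and $u_i=g_i$ elsewhere. These oracles satisfy Assumption 3.

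*Step 5: the algorithm stays in the cone.* Run the algorithm with the answers $u_i^0$. Its queries and outputs form at most $N(T+1)$ random points that do not depend on $e$.

Draw $e$ independently and uniformly from the unit sphere of the range of $\Pi$. The spherical cap bound (Ball, 1997, Lemma 2.2) states that, for each fixed $x$,
$$
\mathbb P(x\notin K_e)\le2\exp\big(-(n-2)\varsigma^2/2\big).
$$
If $n\ge C\ln(NT)$ with $C$ large enough, all these points lie in $K_e$ with probability at least $1-\varepsilon$.

On that event, induction over the calls shows that the run with the true oracles is identical. Each output then satisfies
$$
\|\hat x_i-De\|^2\ge\|\hat x_i\|^2-2\varsigma D\|\hat x_i\|+D^2\ge(1-\varsigma^2)D^2 .
$$
By (19), the error averaged over $e$ is at least $(1-\varepsilon)^4\mathcal F^\star$. Some fixed $e$ therefore gives at least this error.

**Part (b).** We construct two instances in one coordinate. In any other coordinates, the residual is $\mu x$ and is reported exactly.

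Let $s$ maximize (9), and put
$$
c=\frac s{\sqrt{1+s^2}}\le\min\{\sqrt P,L\},\qquad p=\nu\sqrt{1-c^2/P},\qquad D=\frac{c\zeta+p}{\mu(1+c)} .
$$
By (9), $c\zeta+p=\sqrt{1-c^2}\,(1-m(s))\sqrt{\mathcal F^\star}$. Also
$$
1-m(s)=\frac{\Xi(1+s^2)}{1+m(s)}\ge\frac\mu{1-c^2}.
$$
Hence
$$
D^2\ge\frac{\mathcal F^\star}{(1+c)^2(1-c^2)}\ge\frac{16}{27}\mathcal F^\star .
$$

Let $k=2c\mu/(1-c)\le2L$ and $r_0=2\max\{\mu D-p,0\}\le2\zeta$. Let $\chi$ project onto $[0,r_0]$, and write $r=-k(x+D)$. In the instances labelled $\pm$, half of the agents have the residual
$$
g^+(x)=\mu(x-D)+\zeta,\qquad g^-(x)=\mu(x+D)+\zeta-\chi(r),
$$
respectively. The other half have $-g^{\mp}(-x)$.

All slopes lie in $[1-L,1+L]$, and the fixed points are $\pm D$. The two groups differ by an amount in $[2\zeta-r_0,2\zeta]$. So Assumptions 1 and 2 hold.

Write $g^\pm=q\mp b$, where $q=\mu x+\zeta-\chi(r)/2$ and $b=\mu D-\chi(r)/2\ge0$. Substitution gives
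$$
b-cq=p+\tfrac12(1-c)(r-\chi(r)).
$$
For $r\le r_0$, this yields $b\le p+cq\le\sqrt{\nu^2+Pq^2}$. For $r>r_0$, we have $b\le p\le\nu$. In either case, the answer $u=(1-P)q$ satisfies
$$
(u-g^\pm)^2-P(g^\pm)^2=(1-P)(b^2-Pq^2)\le\beta^2 .
$$
The second group answers $-u(-x)$. The two instances thus have identical oracles and fixed points $2D$ apart. On one of them, $\mathrm{Err}\ge D^2$. ∎

### 6.4 Proof of Theorem 3

Take $v_i$ and $e$ as in Step 2 of Appendix 6.3, and let $D=\sqrt{\mathcal F_{\rm c}}$. By (1),
$$
\beta^2+P(\mu^2D^2+\zeta^2)=\mu^2D^2.\tag{25}
$$

**Part (a).** Define
$$
g_i(x)=\mu x+\zeta v_i,\qquad b_i(x)=\sqrt{\beta^2+P\|g_i(x)\|^2},\qquad u_i=g_i+b_ie .
$$
Assumptions 1–3 hold, $x^*=0$, and each $b_i$ is $\mu\sqrt P$-Lipschitz. By (25), the point $x^\circ=-De$ satisfies $\sum_iu_i(x^\circ)=0$. Hence (11) gives
$$
\|\bar x^{t+1}-x^\circ\|\le\big(1-\eta_t\mu(1-\sqrt P)\big)\|\bar x^t-x^\circ\|+\eta_t\mu\sqrt P\,\|\mathbf x_\perp^t\| .
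$$
By Minkowski's inequality, the same recursion holds for root-mean-square norms. Since $\sum_t\eta_t=\infty$ and $\mathbb E\|\mathbf x^t_\perp\|^2\to0$, every $x_i^t$ tends to $x^\circ$ in mean square. The error therefore tends to $D^2$.

**Part (b).** We may assume $D>0$. Consider the two instances
$$
g_i^\pm(x)=\mu(x\mp De)+\zeta v_i,
$$
whose fixed points are $\pm De$. Put
$$
b_i^\pm=\sqrt{\beta^2+P\|g_i^\pm\|^2},\qquad b=\frac1N\sum_i(b_i^++b_i^-).
$$
The function $b$ is convex. By (25) and $\sum_iv_i=0$, we have $b(0)=2\mu D$ and $\nabla b(0)=0$. Thus $b\ge2\mu D$ everywhere, and the oracles
$$
u_i^\pm=g_i^\pm\pm\frac{2\mu D}{b}\,b_i^\pm e
$$
satisfy Assumption 3. Moreover,
$$
\frac1N\sum_i(u_i^+-u_i^-)=-2\mu De+2\mu De=0.
$$
The algorithm receives the same observations on both instances, so $\mathrm{Err}\ge D^2$ on one of them. ∎
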